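# The Rate Ceiling of Greedy Decoding in Sparse Vector Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector coding (SVC) sends a weighted sum of $K$ columns of an $m\times N$ codebook, and is usually decoded by a greedy correlation search. We ask how far codebook design can improve this receiver. We consider real codebooks, $m\to\infty$, and fixed values $\alpha_1\ge\dots\ge\alpha_K>0$ with $K\ge2$. The values satisfy a regularity condition that holds for equal values and for the 16-QAM and 64-QAM mappings of Ji, Park and Shim. Let $q=\alpha_1/(\alpha_2+\dots+\alpha_K)$, and suppose that the decoder must keep one of the $L$ columns best correlated with the received vector. We prove that the block error rate stays bounded away from zero once $N$ exceeds $L(1+q)^m$ by an exponential factor, for every codebook and every fixed signal-to-noise ratio (SNR). When $q$ is an integer, we construct codebooks with which multipath matching pursuit approaches this exponent on the Gaussian channel at high SNR. This determines the limit for both QAM mappings. For $K=2$, $L=1$, equal-norm columns and a fixed error target $\epsilon$, we show that the best attainable fraction of the Gaussian channel capacity tends to $2/\lceil1/\epsilon\rceil$ at high SNR.

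## I. Introduction

Ultra reliable and low latency communication calls for codes that combine a very small block error rate (BLER) with a simple receiver. For this purpose Ji, Park and Shim [1] introduced sparse vector coding (SVC). The message selects a few columns of a codebook, and the receiver looks for them by orthogonal matching pursuit (OMP) or multipath matching pursuit (MMP) [2]. The error bound of [1] improves as the coherence of the codebook decreases, and later work has sought better codebooks [3], [4].

The coherence analysis does not reveal how much such designs can gain. Codebooks of any rate exist with coherence bounded away from one. The bound stated for general sparsity in [1, Theorem 2] therefore suggests that greedy decoding supports any rate if the signal-to-noise ratio (SNR) is high enough.

The purpose of this paper is to show that there is a ceiling which neither the codebook nor the SNR can lift, and to locate it. We consider a real $m\times N$ codebook with $m\to\infty$, and $K\ge2$ fixed values that are *regular* in the sense of Section II. Let $q$ be the ratio of the largest value to the sum of the others, and let $L$ be the number of branches in the first decoding iteration. Logarithms are to base 2.

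- **Construction (Theorem 1).** If $q\ge1$, MMP on the additive white Gaussian noise (AWGN) channel supports $\frac1m\log\frac NL$ arbitrarily close to $\log(1+\lfloor q\rfloor)$ at sufficiently high SNR.
- **Converse (Theorem 2).** If $\frac1m\log\frac NL$ exceeds $\log(1+q)$ by a constant, then at any fixed SNR every codebook has an error floor that does not decay with $m$, with or without fading. The two theorems match when $q$ is an integer.
- **Fixed reliability (Theorem 3).** For $K=2$, $L=1$, equal-norm columns and BLER at most $\epsilon$ on the AWGN channel, the best multiplexing gain is attained by dividing the resources into $\lceil1/\epsilon\rceil$ orthogonal slots.

We note that greedy decoding is well understood for *random* codebooks. This includes OMP [5], [6], nearest neighbor decoding with interference treated as noise [7], and successive decoding of sparse superposition codes [8], which approaches capacity with a growing number of terms and a power allocation matched to the SNR. These results do not restrict a designed codebook. Our construction has a larger rate than random spherical codebooks for both QAM mappings, and twice their rate for two equal values. We know of no earlier converse of the above kind that holds for all codebooks.

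The closest earlier work is geometric. Danzer and Grünbaum [9] proved by a volume argument that a set in $\mathbb R^d$ without obtuse angles has at most $2^d$ points. Gerencsér and Harangi [10] obtained $2^{d-1}+1$ points with only acute angles, by moving the vertices of a cube on rapidly decreasing scales. Random words over an acute set were used by Harangi [11] and by Kupavskii and Zakharov [12]. The latter also compare volumes along a chain of convex hulls. Our construction adapts the perturbation of [10] to a grid and then uses such random words. Our converse starts from the volume argument of [9]. That argument needs an exact condition on every triple of points, whereas we must allow noise, a constant fraction of failing messages, lists, unequal norms and sums of more than two columns.

Section II reviews SVC and defines the decoders. Section III presents the codebook construction, and Section IV proves the converse results. Section V discusses the consequences, and Section VI concludes the paper.

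## II. Sparse Vector Coding with Greedy Decoding

Fix $K\ge2$ and values $\alpha_1\ge\dots\ge\alpha_K>0$. Put
$$A_k=\alpha_k+\dots+\alpha_K,\qquad q_k=\frac{\alpha_k}{A_{k+1}},\qquad q=q_1,$$
with $A_{K+1}=0$ and $q_K=\infty$. The values are **regular** if $q_1<q_2<\dots<q_{K-1}$. In other words, the interference becomes relatively weaker after each cancellation. Every pair is regular, and so are $(1,\dots,1)$ and $(K,K-1,\dots,1)$.

A codebook consists of nonzero columns $\mathbf c_1,\dots,\mathbf c_N\in\mathbb R^m$ with $\frac1N\sum_i\|\mathbf c_i\|^2\le m$. It is **normalized** if $\|\mathbf c_i\|^2=m$ for all $i$. The message is a uniformly distributed support $\Omega=\{j_1<\dots<j_K\}$, and the received vector is
$$\mathbf y=\mathbf x_\Omega+\mathbf v,\qquad \mathbf x_\Omega=\sum_{k=1}^K\alpha_k\boldsymbol\phi_{j_k},\qquad \boldsymbol\phi_i=\mathbf H\mathbf c_i. \tag{1}$$
Here $\mathbf v\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$. The diagonal matrix $\mathbf H$ is known to the receiver, and its diagonal entries are nonzero with second moments at most one. The variables $\Omega,\mathbf v,\mathbf H$ are independent. The AWGN channel is the case $\mathbf H=\mathbf I$.

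BLER is the probability that $\Omega$ is not recovered. We call $r=\frac1m\log N$ the **column rate**. A packet carries $Kr-o(1)$ bits per real resource.

For a real codebook, the complex model of [1] splits after phase compensation into an in-phase and a quadrature branch. We treat each branch as a separate copy of (1), so $K$ counts the values on one branch. The 16-QAM and 64-QAM mappings of [1, Section V-B] have values $(2,1)$ and $(3,2,1)$ on each branch.

The decision statistics are the linear functions
$$g_i(\mathbf y)=\langle\mathbf e_i,\mathbf y\rangle,\qquad \mathbf e_i=\boldsymbol\phi_i/\|\boldsymbol\phi_i\|.$$
A deterministic decoder is **$L$-greedy** if any support that it outputs contains an index $i$ such that fewer than $L$ indices $i'$ satisfy $|g_{i'}(\mathbf y)|>|g_i(\mathbf y)|$. OMP with $K$ iterations is 1-greedy. MMP with expansion $L$ is $L$-greedy, whatever pruning, re-estimation or stopping rule it uses after the first iteration.

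In our constructions, **MMP** means the full tree search with known values. A path $(i_1,\dots,i_{k-1})$ has residual $\mathbf y-\sum_{l<k}\alpha_l\boldsymbol\phi_{i_l}$. It is extended by each of the $L$ unused indices with the largest $|g_i|$ on that residual, or by all unused indices if fewer remain. The output is the support of a path of length $K$ with the smallest residual norm.

The link with acute sets is visible for values $(1,1)$ without noise. If $\mathbf a,\mathbf b,\mathbf c$ have equal norms, then
$$\langle\mathbf a,\mathbf a+\mathbf b\rangle-\langle\mathbf c,\mathbf a+\mathbf b\rangle=\langle\mathbf a-\mathbf c,\mathbf b-\mathbf c\rangle .$$
Thus a wrong column has a smaller correlation than the two transmitted columns exactly when it sees them at an acute angle.

## III. Codebook Construction

**Theorem 1.** *Let the values be regular with $q\ge1$. Let $\beta\ge0$ and $0<r<\log(1+\lfloor q\rfloor)+\beta$. There exist $\sigma_0>0$ and normalized codebooks with $N=\lceil2^{rm}\rceil$ such that, on the AWGN channel with any $\sigma\le\sigma_0$, the BLER of MMP with $L=\lfloor2^{\beta m}\rfloor$ tends to zero as $m\to\infty$.*

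The two subsections below prove this theorem. Throughout, $Q=\lfloor q\rfloor$.

### A. Codebook Generation

Let $\Gamma=\{-1,-1+\frac2Q,\dots,1\}^d$, a grid with $(Q+1)^d$ points. Given vectors $\mathbf u_x\in\mathbb R^{d+1}$ for $x\in\Gamma$, define
$$F(a,b,c)=\langle\mathbf u_a-\mathbf u_c,\mathbf u_b-\mathbf u_c\rangle+\frac{Q-1}2\|\mathbf u_a-\mathbf u_c\|^2+\frac{\|a\|^2-\|c\|^2}2. \tag{2}$$
This will measure the advantage of a true symbol $a$ over a competitor $c$ in the presence of an interferer $b$. It vanishes if $a=c$, and also if $Q=1$ and $b=c$. Call these triples *trivial*.

**Lemma 1.** *There are distinct vectors $\mathbf u_x$ such that $F(a,b,c)>0$ for every nontrivial triple in $\Gamma^3$.*

*Proof:* See Appendix A. The case $Q=1$ is the construction of [10]. ∎

Choose $d$, and then an integer $M$, so large that
$$(d-1)\log(Q+1)-\log(2K)>(d+3)\max\{r-\beta,0\}, \tag{3}$$
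$$(1-1/d)\log(M|\Gamma|)-\log(2K)>(d+3)r. \tag{4}$$
Our alphabet is $\mathcal A=\Gamma\times\{1,\dots,M\}$. Give each letter $\zeta\in\mathcal A$ a tag $\xi_\zeta\in(0,1)$, with the tags linearly independent over the field $\mathbb Q(\alpha_1,\dots,\alpha_K)$. A letter $\zeta$ with grid part $x$ is represented by the block
$$(\mathbf u_x,\ \tau\xi_\zeta,\ \omega)\in\mathbb R^{d+3}.$$
The constant $\omega$ is so large that $\langle\mathbf u_x,\mathbf u_{x'}\rangle+\omega^2\ge1$ for all $x,x'$. The small constant $\tau>0$ is fixed below.

Let $n$ be the largest multiple of $|\mathcal A|$ with $n(d+3)\le m$. Draw $N$ words independently and uniformly from those words in $\mathcal A^n$ in which all letters occur equally often. Each column is the concatenation of the blocks of one word, padded with zeros. The columns have equal norms. The factor that normalizes them tends to a positive constant, and we absorb it into $\sigma$.

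A word is *covered* by a set of words if, in more than $(1-1/d)n$ positions, its letter equals the letter of some member of the set. It is *coarsely covered* if the same holds for the grid parts.

The probability of each word is at most $(n+1)^{|\mathcal A|}|\mathcal A|^{-n}$. By a union bound over the sets of positions, a random word is covered by at most $K$ given words with probability at most
$$(n+1)^{|\mathcal A|}(2K)^n|\mathcal A|^{-(1-1/d)n}.$$
For coarse covering the last factor becomes $|\Gamma|^{-(1-1/d)n}$. By (3), (4) and Markov's inequality, a given support has the following properties with probability tending to one.

1. It covers no word outside it.
2. It coarsely covers fewer than $L$ words outside it.
3. None of its words is coarsely covered by the other $K-1$.

Fix codebooks in which a fraction $1-o(1)$ of the supports have these properties.

### B. Decoding

Let $\Omega$ be such a support. We first show that the true path survives. Without noise, its residual before iteration $k$ is $\mathbf r_k=\sum_{l\ge k}\alpha_l\mathbf c_{j_l}$. Consider an unused competitor $i\ne j_k$. At position $t$, let $a_{l,t}$ be the grid part of word $j_l$ and $c_t$ that of word $i$.

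With $\psi(x)=(\|x\|^2-\|\mathbf u_x\|^2)/2$, definition (2) reads
$$F(a,b,c)=\langle\mathbf u_a-\mathbf u_c,\mathbf u_b\rangle+\frac Q2\|\mathbf u_a-\mathbf u_c\|^2+\psi(a)-\psi(c).$$
All words have the same composition. Hence the $\psi$ terms cancel when summed over $t$, and
$$\sum_t\langle\mathbf u_{a_{k,t}}-\mathbf u_{c_t},\mathbf u_{a_{k,t}}\rangle=\frac12\sum_t\|\mathbf u_{a_{k,t}}-\mathbf u_{c_t}\|^2 .$$
The tags contribute at least $-A_1\tau^2$ per position to the difference of correlations. Therefore
$$\langle\mathbf c_{j_k}-\mathbf c_i,\mathbf r_k\rangle\ge\sum_{t=1}^nG_t-A_1\tau^2n, \tag{5}$$
where
$$G_t=\frac{\alpha_k-QA_{k+1}}2\|\mathbf u_{a_{k,t}}-\mathbf u_{c_t}\|^2+\sum_{l>k}\alpha_lF(a_{k,t},a_{l,t},c_t).$$
Every term of $G_t$ is nonnegative, because $q_k\ge Q$.

Suppose that $c_t\ne a_{l,t}$ for every $l$ with $j_l\ne i$. Then $G_t>0$ in the following cases.

- If $k\ge2$, the first term is positive, since $q_k>q\ge Q$.
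- If $k=1$ and some $l>1$ has $j_l\ne i$, the corresponding $F$ is positive.
- If $k=1$, $K=2$, $i=j_2$ and $\alpha_1>\alpha_2$, then either $Q\ge2$ and $F$ is positive, or $Q=1$ and the first term is positive.

The only comparison left out is that between the two support columns when $K=2$ and $\alpha_1=\alpha_2$.

The quantity $G_t$ has finitely many possible values. Let $\gamma_0$ be the smallest positive one, and set $\tau^2=\gamma_0/(2dA_1)$. If $i\notin\Omega$ is not coarsely covered, there are at least $n/d$ positions of the above kind. By property 3, the same is true for $i\in\Omega$. Apart from the comparison left out, (5) is then at least $\gamma_0n/(2d)$.

By the choice of $\omega$, every correlation $\langle\mathbf c_i,\mathbf r_k\rangle$ is at least $\alpha_Kn$. Also, with probability at least $1-2/N$,
$$\max_i|\langle\mathbf c_i,\mathbf v\rangle|\le2\sigma\|\mathbf c_1\|\sqrt{\ln N}\le C\sigma n, \tag{6}$$
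where $C$ does not depend on $\sigma$ or $m$. For $\sigma$ below a positive constant, the noisy correlations thus remain positive and the above comparisons are preserved.

By property 2, $j_k$ is among the $L$ indices selected in iteration $k$. If $K=2$ and $\alpha_1=\alpha_2$, the argument applies to both support columns by symmetry. At least one of them is selected first, and the other follows. In all cases some complete path reproduces $\mathbf x_\Omega$.

Finally, let $\hat{\mathbf x}$ be the signal of a path whose support differs from $\Omega$. This path uses a word outside $\Omega$. By property 1, in at least $n/d$ positions the letter $\zeta$ of that word differs from all letters of the support. In such a position, $\xi_\zeta$ has a nonzero coefficient in the tag coordinate of $\hat{\mathbf x}-\mathbf x_\Omega$, so this coordinate is nonzero by linear independence. It has finitely many possible values, and thus $\|\hat{\mathbf x}-\mathbf x_\Omega\|^2\ge\gamma_1n$ for a constant $\gamma_1>0$. By (6),
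$$\|\mathbf y-\hat{\mathbf x}\|^2-\|\mathbf y-\mathbf x_\Omega\|^2\ge(\gamma_1-4A_1C\sigma)n,$$
which is positive for small $\sigma$. Hence MMP outputs $\Omega$, and Theorem 1 is proved. ∎

## IV. Performance Analysis for Arbitrary Codebooks

In this section we bound the performance of every codebook. For a set $\Omega'=\{j_2<\dots<j_K\}$ of $K-1$ indices, write
$$\mathbf x'_{\Omega'}=\sum_{k=2}^K\alpha_k\boldsymbol\phi_{j_k}.$$
The following lemma expresses a codeword, with its first value slightly increased, through these shorter sums. It is the only place where the converse uses regularity.

**Lemma 2.** *Let the values be regular, and let $\delta\ge0$ satisfy $q':=(\alpha_1+\delta)/A_2\le q_2$. There are $\pi_1,\dots,\pi_K\ge0$ with sum $1+q'$ such that, for every $\Omega=\{j_1<\dots<j_K\}$,*
$$\mathbf x_\Omega+\delta\boldsymbol\phi_{j_1}=\sum_{k=1}^K\pi_k\,\mathbf x'_{\Omega\setminus\{j_k\}}.$$

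*Proof:* See Appendix B. ∎

We now state the converse.

**Theorem 2.** *Fix regular values, $\sigma>0$ and $\Delta>0$. There are $\epsilon_0>0$ and $m_0$, depending only on these parameters, with the following property. If $m\ge m_0$ and*
$$N\ge L\,(1+q)^m\,2^{\Delta m},$$
*then every codebook and every $L$-greedy decoder have BLER at least $\epsilon_0$ on every channel of the form* (1).

As a first step, we fix the channel realization and bound $N$ when there are many sets of $s$ columns in which all supports behave well. Put
$$B=2\sqrt e\,(1+A_2/\sigma).$$

**Lemma 3.** *Fix regular values, $\sigma>0$ and $\kappa>0$. There is $\theta>0$ such that, for every integer $s\ge K$ and every $p\in(0,1)$, the following holds once $m$ exceeds a threshold depending only on these parameters.*

*Fix $\mathbf H$ and an $L$-greedy decoder. Let $I$ be a set of indices such that*
$$\|\boldsymbol\phi_i\|\le2\sqrt m,\qquad \big|\|\boldsymbol\phi_i\|-\|\boldsymbol\phi_{i'}\|\big|\le\theta\sqrt m\qquad(i,i'\in I).$$
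*Call a support $\Omega=\{j_1<\dots<j_K\}\subset I$ good if it is decoded correctly with probability at least $p$ and*
$$\max_k|g_{j_k}(\mathbf x_\Omega)|\le g_{j_1}(\mathbf x_\Omega)+\theta\sqrt m. \tag{7}$$
*If at least $pN^s$ of the $s$-subsets of $I$ contain only good supports, then*
$$\frac1m\log\frac NL\le\log(1+q)+\frac{\log B}s+\kappa. \tag{8}$$

*Proof:* The idea is to remove the $s$ columns one at a time. Each removal shrinks a convex set containing the remaining noisy sums, by a volume factor of about $N/(L(1+q)^m)$. The noise prevents the last of these sets from being too small.

Choose $\delta>0$ so small that Lemma 2 applies and $\lambda=1+q'$ satisfies $\log\lambda\le\log(1+q)+\kappa/3$. Then choose $\theta$ so small that
$$\eta=\theta+\sqrt{20\theta/\delta}\quad\text{satisfies}\quad\exp(\alpha_1^2\eta^2/\sigma^2)\le2^{\kappa/3}.$$
Call two indices *near* if their columns $\boldsymbol\phi_i$ are at distance at most $\eta\sqrt m$. Let $\mathcal G$ be the family of $s$-sets in the hypothesis.

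*Step 1: typical noise.* Let $E_\Omega$ be the set of noise vectors for which $\Omega$ is decoded correctly. For $S\in\mathcal G$, let $Z_S$ consist of all $\mathbf v$ such that

- $\|\mathbf v\|\le2\sigma\sqrt m$, and $|g_i(\mathbf v)|\le\theta\sqrt m$ for all $i\in S$;
- both $\mathbf v$ and $-\mathbf v$ are at distance less than $\theta\sqrt m$ from $E_\Omega$, for every support $\Omega\subset S$.

The set $Z_S$ is symmetric. Gaussian concentration [13] states that
$$\mathrm P(\mathbf v\in E)\,\mathrm P(\operatorname{dist}(\mathbf v,E)\ge t)\le e^{-t^2/(4\sigma^2)}$$
for every measurable $E$. Since $\mathrm P(E_\Omega)\ge p$, this and the usual Gaussian tail bounds give $\mathrm P(Z_S)\ge1-p/2$ for large $m$, uniformly in $S$.

*Step 2: convex cells.* For $i\in I$, let $n_i(\mathbf y)$ count the indices $i'\in I$ that are not near $i$ and satisfy $g_{i'}(\mathbf y)\ge g_i(\mathbf y)$. Define
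$$D_i=\operatorname{conv}\{\mathbf y:n_i(\mathbf y)<L\}.$$
By Carathéodory's theorem, a point of $D_i$ is a convex combination of $m+1$ points with $n_i<L$. If the linear function $g_{i'}-g_i$ is nonnegative at the combination, it is nonnegative at one of these points. Thus
$$n_i(\mathbf y)<(m+1)L\qquad(\mathbf y\in D_i). \tag{9}$$

We claim that for $S\in\mathcal G$, $\mathbf v\in Z_S$ and $\Omega=\{j_1<\dots<j_K\}\subset S$,
$$\mathbf x_\Omega+\delta\boldsymbol\phi_{j_1}+\mathbf v\in D_{j_1}. \tag{10}$$
Take $\mathbf v^*\in E_\Omega$ within $\theta\sqrt m$ of $\mathbf v$, and let $\mathbf y^*=\mathbf x_\Omega+\mathbf v^*$. The decoder outputs $\Omega$ at $\mathbf y^*$. So all but at most $L-1$ indices $i$ satisfy $|g_i(\mathbf y^*)|\le\max_k|g_{j_k}(\mathbf y^*)|$. For these indices, (7) and the definition of $Z_S$ give
$$g_i(\mathbf x_\Omega+\mathbf v)\le\max_k|g_{j_k}(\mathbf x_\Omega)|+3\theta\sqrt m\le g_{j_1}(\mathbf x_\Omega+\mathbf v)+5\theta\sqrt m .$$

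Adding $\delta\boldsymbol\phi_{j_1}$ to the argument increases $g_{j_1}-g_i$ by $\frac\delta2\|\boldsymbol\phi_{j_1}\|\,\|\mathbf e_i-\mathbf e_{j_1}\|^2$. Suppose that such an index $i\in I$ still has $g_i\ge g_{j_1}$ afterwards. Then $\|\boldsymbol\phi_{j_1}\|^2\|\mathbf e_i-\mathbf e_{j_1}\|^2\le20\theta m/\delta$, and so
$$\|\boldsymbol\phi_i-\boldsymbol\phi_{j_1}\|\le\theta\sqrt m+\|\boldsymbol\phi_{j_1}\|\,\|\mathbf e_i-\mathbf e_{j_1}\|\le\eta\sqrt m .$$
Hence $i$ is near $j_1$. It follows that $n_{j_1}<L$ at the point in (10), which proves the claim.

*Step 3: shrinking the volume.* Let $T=s-K+1$ and $p_t=2^{-t}p$. For $t=0,\dots,T$ we construct a family $\mathcal G_t\subset\mathcal G$ and a bounded convex set $U_t$ with these properties.

- The members of $\mathcal G_t$ share their $t$ smallest elements, and $|\mathcal G_t|\ge p_tN^{s-t}$.
- If $S\in\mathcal G_t$, $\mathbf v\in Z_S$, and $\Omega'$ consists of $K-1$ of the $s-t$ largest elements of $S$, then $\mathbf x'_{\Omega'}+\mathbf v\in U_t$.

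Take $\mathcal G_0=\mathcal G$, and let $U_0$ be the centered ball of radius $2(A_2+\sigma)\sqrt m$. Then
$$\operatorname{vol}U_0\le B^m(2\pi\sigma^2)^{m/2}. \tag{11}$$

Let $t<T$. Call $i$ *heavy* if it is the $(t+1)$-th smallest element of at least $p_{t+1}N^{s-t-1}$ members of $\mathcal G_t$. No index plays this role in more than $N^{s-t-1}$ members, so at least $p_{t+1}N$ indices are heavy.

We next bound the number of heavy indices near a given index $i_0$. Fix the $s-t-1$ largest elements of a member of $\mathcal G_t$, and let $\Omega'$ be the $K-1$ smallest of these. Let $P_i$ be the law of $\alpha_1\boldsymbol\phi_i+\mathbf x'_{\Omega'}+\mathbf v$. Suppose that $i$ is near $i_0$ and occurs with these fixed elements as the $(t+1)$-th element of a member. By the Cauchy–Schwarz inequality, the decoding region $R_i$ of $\{i\}\cup\Omega'$ satisfies
$$p^2\le P_i(R_i)^2\le P_{i_0}(R_i)\exp\!\Big(\frac{\alpha_1^2\|\boldsymbol\phi_i-\boldsymbol\phi_{i_0}\|^2}{\sigma^2}\Big)\le P_{i_0}(R_i)\,2^{\kappa m/3}.$$
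The regions $R_i$ are disjoint, so there are at most $p^{-2}2^{\kappa m/3}$ such indices. Summing over the at most $N^{s-t-1}$ choices of the fixed elements, we find that at most $p_{t+1}^{-1}p^{-2}2^{\kappa m/3}$ heavy indices are near $i_0$.

Given $\mathbf y$, consider the heavy indices $i$ with $\mathbf y\in D_i$, and let $i_0$ minimize $g_i(\mathbf y)$ among them. Each of them is near $i_0$ or is counted by $n_{i_0}(\mathbf y)$. By (9), their number is at most
$$W=(m+1)L+2^sp^{-3}2^{\kappa m/3}.$$
Integrating over $\lambda U_t$ shows that some heavy index $i$ satisfies
$$\operatorname{vol}(D_i\cap\lambda U_t)\le\frac XN\operatorname{vol}U_t,\qquad X=2^sp^{-1}W\lambda^m. \tag{12}$$
Let $\mathcal G_{t+1}$ consist of the members of $\mathcal G_t$ whose $(t+1)$-th element is this $i$, and put
$$U_{t+1}=(D_i\cap\lambda U_t)-(\alpha_1+\delta)\boldsymbol\phi_i .$$

The first required property is clear. For the second, take $S\in\mathcal G_{t+1}$, $\mathbf v\in Z_S$ and $\Omega'$ among the $s-t-1$ largest elements of $S$. Let $\Omega=\{i\}\cup\Omega'=\{j_1<\dots<j_K\}$, so that $j_1=i$. Since $Z_S$ is symmetric, both points $\mathbf x'_{\Omega\setminus\{j_k\}}\pm\mathbf v$ lie in $U_t$ for each $k$. By convexity, so does $\mathbf x'_{\Omega\setminus\{j_k\}}+\mathbf v/\lambda$. Lemma 2 gives
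$$(\alpha_1+\delta)\boldsymbol\phi_i+\mathbf x'_{\Omega'}+\mathbf v=\sum_k\pi_k\big(\mathbf x'_{\Omega\setminus\{j_k\}}+\mathbf v/\lambda\big)\in\lambda U_t .$$
By (10) this point also lies in $D_i$. Hence $\mathbf x'_{\Omega'}+\mathbf v\in U_{t+1}$.

*Step 4: the last set.* Let $i$ be the common $T$-th element of the members of $\mathcal G_T$. Each $S\in\mathcal G_T$ is determined by the set $\Omega'$ of its $K-1$ largest elements. The sets
$$\mathbf x'_{\Omega'}+\big(Z_S\cap E_{\{i\}\cup\Omega'}\big),\qquad S\in\mathcal G_T,$$
lie in $U_T$. They are disjoint, because their translates by $\alpha_1\boldsymbol\phi_i$ lie in different decoding regions. Each noise set in parentheses has probability at least $p/2$, and hence volume at least $\frac p2(2\pi\sigma^2)^{m/2}$. Combining this with (11) and (12) yields
$$\frac p2\,p_TN^{K-1}\le(X/N)^TB^m .$$
Since $T+K-1=s$ and $X\ge1$, we obtain $N^s\le2^{s+1}p^{-2}X^sB^m$. Also $W\le L(m+1+2^sp^{-3})2^{\kappa m/3}$. Therefore
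$$\frac1m\log\frac NL\le\log\lambda+\frac\kappa3+\frac{\log B}s+O\Big(\frac{\log m}m\Big),$$
where the implied constant depends only on $s$ and $p$. This gives (8) for large $m$. ∎

Condition (7) says that the column with the largest value has nearly the largest statistic in the support. It need not hold for most supports of an arbitrary codebook. Ramsey's theorem supplies enough sets on which it does hold.

*Proof of Theorem 2:* Take $\theta$ from Lemma 3 with $\kappa=\Delta/3$. Choose an integer $s\ge1+A_1/\alpha_K$ with $(\log B)/s\le\Delta/3$. In particular, $s>K$. Put $\theta'=\min\{\theta,\theta/(6A_1)\}$ and $b=\lceil2/\theta'\rceil$.

By Markov's inequality, $\frac1N\sum_i\|\boldsymbol\phi_i\|^2\le2m$ with probability at least $1/2$. Fix such a channel realization. At least $N/2$ columns have norm at most $2\sqrt m$. Among them there is a set $I$ of at least $N/(2b)$ columns whose norms differ by at most $\theta'\sqrt m$.

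Divide $[-1,1]$ into $b$ intervals of length at most $\theta'$. Color each pair in $I$ by the interval containing $\langle\mathbf e_i,\mathbf e_{i'}\rangle$. By Ramsey's theorem, there is $R=R(s,b)$ such that every $R$-subset contains a monochromatic $s$-subset. Double counting gives at least $\binom{|I|}s/\binom Rs$ monochromatic $s$-sets. As $N\ge2^{\Delta m}$, this number is at least $2pN^s$ for large $m$, where $p\in(0,1/2]$ depends only on $s$ and $b$.

Let $S$ be monochromatic, and let $\rho$ be the average of $\langle\mathbf e_i,\mathbf e_{i'}\rangle$ over its pairs. Since $\|\sum_{i\in S}\mathbf e_i\|^2\ge0$, we have $\rho\ge-1/(s-1)\ge-\alpha_K/A_1$. Let $\nu$ be the norm of any column in $I$. For every support $\Omega\subset S$,
$$\big|g_{j_k}(\mathbf x_\Omega)-\nu\big(\alpha_k(1-\rho)+\rho A_1\big)\big|\le3A_1\theta'\sqrt m\le\tfrac12\theta\sqrt m .$$
The numbers $\alpha_k(1-\rho)+\rho A_1$ are nonnegative and nonincreasing in $k$. Thus (7) holds.

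Suppose that the BLER for this channel realization is at most $p/2$. Then at most $pN^K$ supports have success probability below $1/2$, and they lie in at most $pN^s$ sets of size $s$. At least $pN^s$ monochromatic sets therefore contain only good supports. Lemma 3 now gives $\Delta\le2\Delta/3$, a contradiction. Averaging over the channel proves the theorem with $\epsilon_0=p/4$. ∎

The floor $\epsilon_0$ depends on the SNR. For two values we can determine how the rate grows with the SNR when the error target is fixed.

**Theorem 3.** *Let $K=2$, $\epsilon\in(0,1)$ and $J=\lceil1/\epsilon\rceil$. Let $N^*(m)$ be the largest size of a normalized codebook that has BLER at most $\epsilon$ on the AWGN channel under a 1-greedy decoder. For every $\sigma>0$,*
$$\limsup_{m\to\infty}\frac{\log N^*(m)}m\le\log\Big(1+\frac{\alpha_1}{\alpha_2}\Big)+\frac1J\log\Big(2\sqrt e\Big(1+\frac{\alpha_2}\sigma\Big)\Big). \tag{13}$$
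*For all sufficiently small $\sigma$,*
$$\liminf_{m\to\infty}\frac{\log N^*(m)}m\ge\frac1J\log\frac1{\sigma\ln(1/\sigma)}. \tag{14}$$

*Proof:* We have $\epsilon<1/(J-1)$, so there is $p_0\in(0,1)$ with $\epsilon/(1-p_0)<1/(J-1)$. Join two indices if their support has success probability at least $p_0$. By Markov's inequality, the edge density of this graph exceeds $1-1/(J-1)$ by a positive constant. The supersaturation theorem [14] states that such a graph on $N$ vertices, with $N$ large, contains at least $p_1N^J$ cliques of size $J$. Here $p_1>0$ depends only on $J$ and the excess density.

If the two columns of a support have normalized inner product $\rho$, their noiseless statistics are $\sqrt m(\alpha_1+\alpha_2\rho)$ and $\sqrt m(\alpha_2+\alpha_1\rho)$. Since $|\alpha_2+\alpha_1\rho|\le\alpha_1+\alpha_2\rho$ on $[-1,1]$, condition (7) always holds. Apply Lemma 3 with $I=\{1,\dots,N\}$, $s=J$ and $p=\min\{p_0,p_1\}$. As $\kappa$ is arbitrary, (13) follows.

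For (14), use $J$ disjoint slots of $m'=\lfloor m/J\rfloor$ coordinates, as in slotted ALOHA. Let $\ell=\sigma\ln(1/\sigma)<1$. In each slot take a maximal set of unit vectors with $\|\mathbf e\pm\mathbf e'\|\ge\ell$ for distinct members. A cap of chord radius $\ell$ occupies at most a fraction $\frac12\ell^{m'-1}$ of the sphere, so the set has at least $\ell^{-(m'-1)}$ members. Keep $\lfloor\ell^{-(m'-1)}\rfloor$ of them in each slot, and multiply them by $\sqrt m$. The column rate tends to the right side of (14).

The two transmitted columns share a slot with probability
$$\frac{N/J-1}{N-1}\le\frac1J-\frac1{2N}.$$
Suppose that they do not. Suppose also that $|\langle\mathbf f,\mathbf v\rangle|<\frac14\alpha_2\ell\sqrt m\,\|\mathbf f\|$ for all vectors $\mathbf f=\mathbf e_i$ and $\mathbf f=\mathbf e_i\pm\mathbf e_{i'}$ with $i\ne i'$. For a competitor $i$ in the slot of $j_k$, taking $\mathbf f=\mathbf e_{j_k}\pm\mathbf e_i$ gives
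$$g_{j_k}(\mathbf y)\pm g_i(\mathbf y)=\tfrac12\alpha_k\sqrt m\,\|\mathbf f\|^2+\langle\mathbf f,\mathbf v\rangle>0 .$$
So each transmitted column has the largest absolute statistic in its slot. That statistic is within $\frac14\alpha_2\ell\sqrt m$ of $\alpha_k\sqrt m$, while the statistics in empty slots are at most $\frac14\alpha_2\ell\sqrt m$ in absolute value. For small $\sigma$, MMP with $L=1$ therefore selects $j_1$ and then $j_2$, or either order if $\alpha_1=\alpha_2$.

The noise condition fails with probability at most $2N^2\exp(-\alpha_2^2m\ln^2(1/\sigma)/32)$. For small $\sigma$ we have $N\le J\sigma^{-m}$, so this probability is $o(1/N)$. The BLER is thus at most $1/J\le\epsilon$ for large $m$. ∎

## V. Discussions

### A. High-order Modulation

For regular values with integer $q$, Theorems 1 and 2 give an exact answer. On the AWGN channel with $L=\lfloor2^{\beta m}\rfloor$, the supremum of the column rates at which MMP has vanishing BLER tends to
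$$\log(1+q)+\beta\qquad\text{as }\sigma\to0. \tag{15}$$

Table I compares this limit with that of independent columns drawn uniformly from the sphere. For such columns and the listed values, the standard nearest neighbor calculation (cf. [7]) gives the limit $\frac12\log\big(1+\alpha_1^2/\sum_{k\ge2}\alpha_k^2\big)$.

**Table I. Limiting column rate in bits at high SNR, for $L=1$**

| Values on one branch | Random spherical codebook | Best codebook |
|---|---|---|
| $(1,1)$ | $0.5$ | $1$ |
| $(2,1)$, the 16-QAM mapping | $\frac12\log5\approx1.161$ | $\log3\approx1.585$ |
| $(3,2,1)$, the 64-QAM mapping | $\frac12\log\frac{14}5\approx0.743$ | $1$ |
| $K\ge3$ equal values | $\frac12\log\frac K{K-1}$ | at most $\log\frac K{K-1}$ |

Counting both branches, the two QAM mappings are limited to $4\log3\approx6.34$ and $6$ bits per complex resource. The higher-order mapping thus has the lower ceiling. For equal values, codebook design can at most double the limiting rate of a random codebook, and for $K=2$ it does double it. The QPSK mapping of [1] has one value per branch, and our ceiling does not apply to it.

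### B. Search Width and Reliability

By Theorem 2, a polynomial number of MMP branches does not raise the ceiling $\log(1+q)$. For integer $q$, (15) shows that each further bit of column rate costs a factor $2^m$ in $L$, and that this factor suffices.

In Theorem 3 the packet carries $2r-o(1)$ bits per real resource, while the channel capacity is $(1+o(1))\log(1/\sigma)$. Letting $m\to\infty$ and then $\sigma\to0$, the best attainable fraction of capacity is $2/\lceil1/\epsilon\rceil$. At the target $\epsilon=10^{-5}$ considered in [1], this fraction is $2\times10^{-5}$.

### C. Scope of the Results

All three theorems are asymptotic in $m$. The constants $\sigma_0$ and $\epsilon_0$ produced by the proofs are very small, so the results give no numerical prediction for the packet lengths simulated in [1]. The converse also does not cover decoders that can discard all of their first $L$ choices, such as maximum likelihood decoding or OMP with extra iterations and pruning.

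## VI. Conclusion

We have shown that greedy decoding of SVC, with a real codebook and at least two fixed regular values, has a rate ceiling that holds for all codebooks and all SNRs. Codebooks built from perturbed grids approach the ceiling at high SNR on the AWGN channel whenever $q$ is an integer, which includes both high-order mappings of [1]. The exact ceiling for non-integer $q$ remains open. In particular, a factor of two separates the bounds for three or more equal values.

## Appendix A: Proof of Lemma 1

Start with $\mathbf u_x=(x,0)$. Then
$$F(a,b,c)=\sum_{t=1}^d\Big((a_t-c_t)b_t+\frac Q2(a_t-c_t)^2\Big)\ge0,$$
because $|b_t|\le1$ and each $|a_t-c_t|$ is zero or at least $2/Q$.

Following [10], we move the points one at a time. The point $x$ is moved to
$$\mathbf u_x=\big((1-h^3)x,\ h\big),$$
where $h>0$ is chosen after all earlier moves. We maintain the property that $F\ge0$ on all triples, and that $F>0$ on every nontrivial triple containing a moved point.

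For small $h$ the points stay distinct, and positive values of $F$ stay positive. Trivial triples always have $F=0$. It remains to consider a nontrivial triple that contains $x$ and currently has $F=0$. None of its points has been moved before. After the move there are four cases.

1. If $x=b\notin\{a,c\}$, then $F=-h^3\langle a-c,b\rangle=h^3\frac Q2\|a-c\|^2$.
2. If $x=c\ne b$ or $x=a=b$, then $F=\frac{Q+1}2h^2+O(h^3)$.
3. If $Q\ge2$, and $x=a\ne b$ or $x=b=c$, then $F=\frac{Q-1}2h^2+O(h^3)$.
4. If $Q=1$ and $x=a\ne b$, then $b\ne c$ by nontriviality. All grid points have the same norm, so $F(a,b,c)=F(b,a,c)$ and case 1 applies.

In each case $F>0$ for small $h$. There are finitely many triples, so a single $h$ works for all of them. Moving every point proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Set $\Pi_0=0$, $\Pi_K=1+q'$, and $\Pi_k=1-q'/q_{k+1}$ for $1\le k\le K-1$. In particular, $\Pi_{K-1}=1$. Since $q'\le q_2\le\dots\le q_K$, the differences $\pi_k=\Pi_k-\Pi_{k-1}$ are nonnegative. Their sum is $1+q'$.

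In $\mathbf x'_{\Omega\setminus\{j_l\}}$, the column $\boldsymbol\phi_{j_k}$ has coefficient $\alpha_k$ if $l<k$, zero if $l=k$, and $\alpha_{k+1}$ if $l>k$. With $\alpha_{K+1}=0$, its coefficient in the weighted sum is
$$\Pi_{k-1}\alpha_k+(1+q'-\Pi_k)\alpha_{k+1}.$$
The second term equals $q'A_{k+1}$ for every $k$. For $k=1$, the total is $q'A_2=\alpha_1+\delta$. For $k\ge2$, the first term is $\alpha_k-q'A_{k+1}$, and the total is $\alpha_k$. ∎
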